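# On Smale's 17th Problem: A Short Proof of the Beltrán–Pardo Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beltrán and Pardo answered Smale's 17th Problem probabilistically. They exhibited a random initial pair from which polynomially many equally spaced homotopy steps solve most systems of $n$ complex homogeneous equations in $n+1$ variables, not all linear. We give a short, self-contained proof of their theorem, for the same initial pairs and the same algorithm, with a slightly smaller number of steps.

## 1 Introduction

Shub and Smale developed a complexity theory of homotopy methods in [SS93a, SS93b, SS94, SS96]. They showed that good starting points exist, but did not construct one. Smale's 17th Problem [Sma00] then asked for a uniform algorithm that approximates a zero of a polynomial system in average polynomial time. Beltrán and Pardo [BP08] discovered that a good starting point can be drawn at random. Our purpose is to prove their main theorem from first principles.

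Fix positive degrees $(d)=(d_1,\dots,d_n)$ and put $d:=\max_i d_i$. Let $\mathcal H_{(d)}$ be the space of systems $f=(f_1,\dots,f_n)$, where $f_i\in\mathbb C[X_0,\dots,X_n]$ is homogeneous of degree $d_i$, and let $N+1$ be its complex dimension. For $f_i=\sum_\alpha f_{i,\alpha}X^\alpha$, the Bombieri–Weyl norm is given by
$$\|f\|^2:=\sum_{i,\alpha}\binom{d_i}{\alpha}^{-1}|f_{i,\alpha}|^2 .$$
Inputs are scaled to lie on the unit sphere $\mathbb S$ of this norm, and a random input is uniform on $\mathbb S$.

Here is a first form of the result. The precise form is Theorem 4 in Subsection 1.2.

**Theorem 1 (Beltrán–Pardo)** *There is a randomized algorithm, using exact real arithmetic, square roots, and uniform and Gaussian random numbers, that runs in time polynomial in $n,N,d$ and has the following property. On each input in a subset of $\mathbb S$ of probability greater than $1-1/N$, it returns an approximate zero with probability at least $3/4$.*

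### 1.1 The Algorithm and Its Earlier Analyses

**Approximate Zeros.** Let $d_R$ be the angle between two points of $\mathbb P_n(\mathbb C)$, and let $d_T:=\tan d_R$. The projective Newton operator of [Shu93] is
$$N_f(x):=x-\bigl(Df(x)|_{x^\perp}\bigr)^{-1}f(x).$$
It commutes with scaling of $x$ and is unaffected by rescaling the equations. A point $x$ is an *approximate zero* of $f$, with associated zero $\zeta$, if all its Newton iterates are defined and
$$d_T(N_f^j(x),\zeta)\le 2^{1-2^j}d_T(x,\zeta)\qquad\text{for all } j\ge0 .$$

**The Homotopy.** For $f,g\in\mathbb S$ and $t\in[0,1]$, write $f_t:=(1-t)g+tf$.

**Definition 2** *The procedure $\mathrm{HD}_k$ with initial pair $(g,\zeta)$, where $g(\zeta)=0$, takes $f\in\mathbb S$ as input. It computes*
$$x_0:=\zeta,\qquad x_i:=N_{f_{i/k}}(x_{i-1})\quad(1\le i\le k)$$
*and returns $x_k$. It fails if some step is undefined or if $x_k$ is not an approximate zero of $f$.*

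**Definition 3** *A pair $(g,\zeta)$ is $(\varepsilon,k)$-efficient if $\mathrm{HD}_k$, started there, fails on a random input with probability at most $\varepsilon$. It is $\varepsilon$-efficient if this holds for $k=\lceil 18\cdot10^4n^5N^2d^3\varepsilon^{-2}\rceil$. A set of pairs with a probability distribution is a questor set if, for every $\varepsilon>0$, a random member is $\varepsilon$-efficient with probability greater than $1-\varepsilon$.*

**Earlier Proofs.** The proof in [BP08] starts from Shub and Smale's path-following theorem and their volume estimates. It continues with integral geometry on great circles and a chain of coarea computations.

Later work obtained average polynomial time [BP09], better bounds [BP11, BC11, ABB⁺16, Lai20] and a deterministic algorithm [Lai17]. The shortest route we know is that of [BP11, BC11]; see also [BC13, Chapters 16–17], [ABB⁺16, Section 3] and [Lai20, Section 1.1]. It uses variable steps and a different initial distribution. Its final computation is brief, but it rests on three bodies of theory:

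- **(a)** the projective $\gamma$-theorem, the higher derivative estimate and the perturbation theory of the condition number, which justify the steps;
- **(b)** Bézout's Theorem and the codimension of the discriminant, which give a bijection between the zeros at different times;
- **(c)** the coarea formula on the solution variety, with its normal Jacobians, which identifies the initial distribution and averages the condition number.

**The Present Proof.** We use none of these. In place of (a), one Taylor expansion controls a Newton step, and one differentiation controls a path.

In place of (b), we use an injection (Proposition 7). Each zero of $g$ from which $\mathrm{HD}_k$ fails accounts for its own ill-conditioned zero of one of the $k$ systems $f_{i/k}$, $0\le i<k$. The expected proportion of ill-conditioned zeros of each system is $O(k^{-2})$. Hence the failure probability is $O(k^{-1})$, with no integration along paths.

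In place of (c), we change variables in a single affine chart. The resulting constant cancels, so it never has to be computed.

Several underlying ideas are not ours. Bounding bad paths by ill-conditioned zeros appears, in integral form, in [SS94, SS96]. Up to constants, the statements of Lemma 5 and Lemma 8, and the tail estimate behind Proposition 12, are due to Shub and Smale [SS93a, SS93b]. Lemma 8 is a formula of Kac–Rice type, and our proof of Lemma 5 adapts the classical estimate for Newton's method with a Lipschitz derivative. The variation of the condition number along a path is central to [Shu09, Bel11]. Proposition 9, including the comparison with linear systems, is due to Beltrán and Pardo [BP08, BP11]. Estimating a singular value through distances between rows is standard [RV08, TV10]. Our contribution is the short derivation, and all these statements are proved below.

### 1.2 Statement of the Main Result

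From now on $d\ge2$, unless stated otherwise. For $d=1$ the construction of [BP08] is undefined, and Gaussian elimination solves the problem.

Let $e_0:=(1,0,\dots,0)$ and $m:=n^2+n$. For an $n\times n$ matrix $A=(a_{ij})$, let $\ell_A$ be the system with components
$$(\ell_A)_i:=d_i^{1/2}X_0^{d_i-1}\sum_{j=1}^n a_{ij}X_j .$$
Let $\mathcal R\subseteq\mathcal H_{(d)}$ consist of the systems whose monomials all have degree at least two in $X_1,\dots,X_n$. This space, called $L_{e_0}^\perp$ in [BP08], has dimension $N+1-m\ge1$. In particular $N\ge m\ge2$.

Identify $\mathcal H_{(1)}$ with the space of $n\times(n+1)$ matrices, with the Frobenius norm. For each $M$ of rank $n$ and norm one, choose in any measurable way a unitary matrix $\phi(M)$ with $M\phi(M)e_0=0$. Put $\phi(\lambda M):=\phi(M)$ for $\lambda>0$, and define the square matrix $A_M$ by
$$M\phi(M)=(0\,|\,A_M).$$

Draw $M_0$, $h_0$ and $\xi$ independently and uniformly from the unit sphere of $\mathcal H_{(1)}$, the unit sphere of $\mathcal R$, and $[0,1]$. Set
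$$G:=\sqrt{\rho}\;\ell_{A_{M_0}}+\sqrt{1-\rho}\;h_0,\qquad \rho:=\frac mN\,\xi^{1/m}.\tag{1}$$
Then $G\in\mathbb S$ and $G(e_0)=0$. The pairs $(G,e_0)$, with this distribution, form the set $\mathcal G_{(d)}$ of [BP08].

**Theorem 4 (Main Result)** *Let $d\ge2$ and $k\ge1$. If $f$ is uniform on $\mathbb S$ and independent of $G$, then $\mathrm{HD}_k$ with initial pair $(G,e_0)$ fails on $f$ with probability at most*
$$\frac{46080\,n^4N^2d^3}{k}.$$
*Consequently, for every $\varepsilon>0$ and every integer $k\ge5\cdot10^4n^4N^2d^3\varepsilon^{-2}$, the pair $(G,e_0)$ is $(\varepsilon,k)$-efficient with probability greater than $1-\varepsilon$. In particular, $\mathcal G_{(d)}$ is a questor set.*

The last assertion is the main result, Theorem 6, of [BP08]. We do not treat its lattice version, Theorem 8 of that paper.

Section 2 collects elementary estimates. Section 3 contains the deterministic part of the proof and Section 4 the changes of measure. Theorems 4 and 1 are proved in Section 5. Section 6, which they do not need, shows that the same lemmas give the average bound of [BP11, BC11].

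## 2 Notation and Elementary Estimates

### 2.1 Derivatives

Put $L:=d^{3/2}$ and $\tilde f:=(d_i^{-1/2}f_i)_i$. Write $f_i(x)=F_i(x,\dots,x)$ with $F_i$ symmetric and multilinear. The entries of the tensor $F_i$ are the numbers $f_{i,\alpha}/\binom{d_i}{\alpha}$, each repeated $\binom{d_i}{\alpha}$ times, so its Euclidean norm is $\|f_i\|$. It follows that $\|f\circ U\|=\|f\|$ for unitary $U$. By Cauchy–Schwarz, it also follows that $|F_i(v_1,\dots,v_{d_i})|\le\|f_i\|\prod_j\|v_j\|$. Hence, in operator norms,
$$\|\tilde f(x)\|\le\|f\|,\qquad\|D\tilde f(x)\|\le\sqrt d\,\|f\|,\qquad\|D^2\tilde f(x)\|\le L\|f\|\qquad(\|x\|\le1).\tag{2}$$

### 2.2 Regular zeros

For an $n\times(n+1)$ matrix $M$, let $\sigma(M):=\min\|vM\|$, taken over unit row vectors $v$. This is the least singular value of $M$, and it is $1$-Lipschitz in the operator norm. For $x\in\mathbb P_n(\mathbb C)$, put $\sigma(f,x):=\sigma(D\tilde f(x))$, using any unit representative.

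If $\zeta$ is a unit vector with $f(\zeta)=0$, Euler's identity gives $D\tilde f(\zeta)\zeta=0$. Therefore
$$\|D\tilde f(\zeta)v\|\ge\sigma(f,\zeta)\operatorname{dist}(v,\mathbb C\zeta)\qquad(v\in\mathbb C^{n+1}).\tag{3}$$
For $f\in\mathbb S$, the number $1/\sigma(f,\zeta)$ is the usual normalized condition number.

A zero is *regular* if $\sigma(f,\zeta)>0$. Regular zeros are isolated, so they form a countable set $Z(f)\subseteq\mathbb P_n(\mathbb C)$. We count the ill-conditioned ones by
$$\nu_a(f):=\#\{\zeta\in Z(f):\sigma(f,\zeta)^2\le a\}.$$

Let $V$ be the space of systems vanishing at $e_0$. Each $p\in V$ is uniquely of the form $\ell_A+h$ with $h\in\mathcal R$, and
$$\|p\|^2=\|A\|_F^2+\|h\|^2,\qquad D\tilde p(e_0)=(0\,|\,A).\tag{4}$$

### 2.3 Spheres

Let $(y,y')$ be uniform on the unit sphere of $\mathbb C^j\times\mathbb C^{N+1-j}$, where $1\le j\le N$. Polar coordinates show that $y/\|y\|$, $y'/\|y'\|$ and $\|y\|^2$ are independent. The first two are uniform, and the third has the beta density
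$$j\binom Nj\rho^{\,j-1}(1-\rho)^{N-j},\qquad 0\le\rho\le1.\tag{5}$$

## 3 Following the Homotopy

### 3.1 One Newton step

**Lemma 5** *Let $d\ge1$, $\|f\|\le1$, $\zeta\in Z(f)$ and $0<s\le\sigma(f,\zeta)$. If $d_R(x,\zeta)\le 3s/(8L)$, then $x$ is an approximate zero of $f$ with associated zero $\zeta$, and $d_R(N_f(x),\zeta)\le s/(4L)$.*

*Proof.–* Let $\theta:=d_R(x,\zeta)$ and $u:=\tan\theta$. By (2) we have $s\le L$, so $\cos\theta\ge3/4$ and $u\le s/(2L)$. We show that this last inequality alone implies
$$d_T(N_f(x),\zeta)\le (L/s)\,u^2.\tag{6}$$
The right side is at most $s/(4L)$. Moreover, iterating (6) gives $d_T(N_f^j(x),\zeta)\le(Lu/s)^{2^j-1}u$, so both claims follow.

Represent $\zeta$ by a unit vector, and represent $x$ by the orthogonal projection of $\zeta$ onto the line $x$. Then $\zeta-x\in x^\perp$, $\|\zeta-x\|=\sin\theta$, and the segment from $x$ to $\zeta$ lies in the unit ball.

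A unit vector $v\in x^\perp$ satisfies $|\langle v,\zeta\rangle|\le\sin\theta$, so $\operatorname{dist}(v,\mathbb C\zeta)\ge\cos\theta$. By (2) and (3),
$$\|D\tilde f(x)v\|\ge s\cos\theta-L\sin\theta\ge\tfrac s2\cos\theta .$$
Thus $T:=D\tilde f(x)|_{x^\perp}$ is invertible and $y:=N_f(x)$ is defined. Since $y-\zeta\in x^\perp$ and $\tilde f(\zeta)=0$, Taylor's formula gives
$$\|T(y-\zeta)\|=\|\tilde f(\zeta)-\tilde f(x)-D\tilde f(x)(\zeta-x)\|\le\tfrac L2\sin^2\theta .$$
For $\theta':=d_R(y,\zeta)$ we obtain
$$\sin\theta'\le\|y-\zeta\|\le (Lu/s)\sin\theta .$$
In particular $\theta'\le\theta$, and division by $\cos\theta'\ge\cos\theta$ yields (6). ■

### 3.2 Paths of zeros

**Lemma 6** *Let $f,g\in\mathbb S$. Each $\zeta\in Z(g)$ is the origin of a path $\zeta_t\in Z(f_t)$ with the following properties, where $\sigma_t:=\sigma(f_t,\zeta_t)$.*

1. *The path is defined on $[0,1]$, or on an interval $[0,t^*)$ on which $\inf\sigma_t=0$.*
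2. *Paths with different origins are never at the same point at the same time.*
3. *The speed of the path is at most $2/\sigma_t$, and $t\mapsto\sigma_t^2$ is $8L$-Lipschitz.*

*Proof.–* On the unit sphere of $\mathbb C^{n+1}$, consider Davidenko's differential equation
$$\dot x=-\bigl(D\tilde f_t(x)|_{x^\perp}\bigr)^{-1}(\tilde f-\tilde g)(x),$$
on the open set of pairs $(t,x)$ where the inverse exists. The field is smooth, is tangent to the sphere, and commutes with multiplication by unit scalars. It therefore descends to $\mathbb P_n(\mathbb C)$. By the chain rule, $f_t(x)$ is constant along solutions.

Let $\zeta_t$ be the maximal solution with origin $\zeta$. Uniqueness of solutions gives (ii), that is, the second property. For $s>0$, the conditions $0\le t\le1$, $f_t(x)=0$ and $\sigma(f_t,x)\ge s$ define a compact subset of the domain, which gives the first property.

As $\|f-g\|\le2$, inequalities (2) and (3) give $\|\dot\zeta_t\|\le2/\sigma_t$. As $\|f_t\|\le1$, we also have $\sigma_t\le\sqrt d$ and
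$$\Bigl\|\frac{d}{dt}D\tilde f_t(\zeta_t)\Bigr\|\le2\sqrt d+\frac{2L}{\sigma_t}.$$
Hence $\sigma_t$ is locally Lipschitz, and $|(\sigma_t^2)'|\le4d+4L\le8L$ almost everywhere. ■

### 3.3 Counting the failures

**Proposition 7** *Let $f,g\in\mathbb S$, $k\ge1$ and $a:=24L/k$. Then*
$$\#\{\zeta\in Z(g):\mathrm{HD}_k\text{ with initial pair }(g,\zeta)\text{ fails on }f\}\le\sum_{i=0}^{k-1}\nu_a(f_{i/k}).$$

*Proof.–* Discard each $\zeta\in Z(g)$ whose path reaches a time $i/k$, with $0\le i<k$, at which $\sigma_{i/k}^2\le a$. Different paths do not meet, so the right side bounds the number of discarded zeros.

Let $\zeta$ be any other regular zero of $g$, and put $s:=(16L/k)^{1/2}$. In time $1/k$, the value $\sigma_t^2$ drops by at most $8L/k$. By Lemma 6 and induction over the intervals $[i/k,(i+1)/k]$, the path is defined on $[0,1]$ and $\sigma_t\ge s$ throughout. On each interval it therefore moves by at most $2/(ks)=s/(8L)$.

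Suppose that $d_R(x_i,\zeta_{i/k})\le s/(4L)$, as holds for $i=0$. Then $d_R(x_i,\zeta_{(i+1)/k})\le3s/(8L)$, and Lemma 5 gives $d_R(x_{i+1},\zeta_{(i+1)/k})\le s/(4L)$. So the bound holds for $i=k$, and $x_k$ is an approximate zero of $f$ by Lemma 5. ■

## 4 Three Reductions

A Borel function $\Phi(g,\zeta)\in[0,\infty]$, defined for $\zeta\in Z(g)$, is called *invariant* if $\Phi(g\circ U,U^{-1}\zeta)=\Phi(g,\zeta)$ for all unitary $U$. We extend it by zero to all other pairs. Integrals over vector spaces refer to Lebesgue measure.

### 4.1 From all the zeros to one fixed zero

**Lemma 8** *For every degree list there is a constant $0<c_{(d)}<\infty$ such that every invariant $\Phi$ satisfies*
$$\int_{\mathcal H_{(d)}}\sum_{\zeta\in Z(g)}\Phi(g,\zeta)\,dg=c_{(d)}\int_{\mathbb C^{n\times n}}|\det A|^2\int_{\mathcal R}\Phi(\ell_A+h,e_0)\,dh\,dA .$$
*This includes $(d)=(1)$, where $\mathcal R=0$ and the inner integral means evaluation at $h=0$.*

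*Proof.–* Denote the double integral on the right by $I(\Phi)$. Since $Z(g)$ is countable, almost every unitary matrix moves it off the hyperplane $X_0=0$. By Fubini's Theorem and the unitary invariance of $dg$, almost every $g$ has all its regular zeros of the form $(1:z)$.

Write $g=q-(b_iX_0^{d_i})_i$ with $q\in V$ and $b\in\mathbb C^n$. The regular zeros $(1:z)$ of $g$ are the solutions of $q(1,z)=b$ at which $J_q(z):=\det\partial_zq(1,z)$ is nonzero. For fixed $q$, substitute $b=q(1,z)$ on countably many pieces of $\{J_q\ne0\}$ on which this map is injective. Its real Jacobian is $|J_q|^2$, so the left side becomes
$$\int_{\mathbb C^n}\int_V\Phi\bigl(q_z,(1:z)\bigr)\,|J_q(z)|^2\,dq\,dz,\qquad q_z:=q-\bigl(q_i(1,z)X_0^{d_i}\bigr)_i .\tag{7}$$

Fix $z$, let $x:=(1,z)$, and choose a unitary $U$ with $x=\|x\|Ue_0$. The map $q\mapsto q_z$ is a linear bijection from $V$ onto the systems vanishing at $x$. Thus
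$$q\longmapsto q_z\circ U=:\ell_A+h$$
is a linear automorphism of $V$, and it multiplies Lebesgue measure by a constant. Invariance gives $\Phi(q_z,x)=\Phi(\ell_A+h,e_0)$. By (4),
$$Dq_z(x)=\operatorname{diag}\bigl(d_i^{1/2}\|x\|^{d_i-1}\bigr)\,(0\,|\,A)\,U^{-1}.$$
The last $n$ columns of this matrix form $\partial_zq(1,z)$. The last $n$ columns of $(0\,|\,A)U^{-1}$ form $AB$, where $B$ is the lower right $n\times n$ block of $U^{-1}$. This block is invertible, because $Bv=0$ means $(0,v)\in\mathbb Cx$. So $J_q(z)$ is $\det A$ times a nonzero factor independent of $q$.

The inner integral in (7) therefore equals $w(z)I(\Phi)$, where $w(z)>0$ does not depend on $\Phi$. This gives the formula with $c_{(d)}:=\int w$, once we know that $w$ is integrable.

To see this, let $\Phi$ be the indicator of the conditions $\|g\|\le1$ and $\sigma(g,\zeta)\ge s$, with $s>0$ small enough that $0<I(\Phi)<\infty$. By Lemma 5, the zeros being counted are at mutual distances greater than $3s/(8L)$. Their number is thus bounded independently of $g$, and (7) is finite. ■

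### 4.2 From square matrices to rectangular matrices

Let $(M,h)$ be uniform on the unit sphere of $\mathcal H_{(1)}\times\mathcal R$, and put $G^*:=\ell_{A_M}+h$. By (4), $G^*\in\mathbb S$ and $\sigma(G^*,e_0)=\sigma(M)$, which is almost surely positive.

**Proposition 9** *There is a constant $0<C<\infty$, depending only on $(d)$, such that for $g$ uniform on $\mathbb S$ and every invariant $\Phi$,*
$$E\sum_{\zeta\in Z(g)}\Phi(g,\zeta)=C\;E\,\Phi(G^*,e_0).$$

*Proof.–* Put $\psi(A):=\int_{\mathcal R}\Phi(\ell_A+h,e_0)\,dh$. For a unitary $n\times n$ matrix $W$, composition with $\operatorname{diag}(1,W)$ sends $\ell_A$ to $\ell_{AW}$ and is an isometry of $\mathcal R$. Hence $\psi(AW)=\psi(A)$. By the polar decomposition, $\psi(A)$ depends only on $AA^*$.

Since $A_MA_M^*=MM^*$, the function $M\mapsto\psi(A_M)$ is invariant for the degree list $(1)$, and its value at $(0\,|\,A)$ is $\psi(A)$. A matrix of rank $n$ has exactly one projective zero, which is regular. Lemma 8 for the list $(1)$ thus reads
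$$\int_{\mathcal H_{(1)}}\psi(A_M)\,dM=c_{(1)}\int|\det A|^2\psi(A)\,dA .$$
Comparing with Lemma 8 for the list $(d)$, and setting $C:=c_{(d)}/c_{(1)}$, we get
$$\int_{\mathcal H_{(d)}}\sum_{\zeta\in Z(g)}\Phi(g,\zeta)\,dg=C\int_{\mathcal H_{(1)}\times\mathcal R}\Phi(\ell_{A_M}+h,e_0)\,dM\,dh .$$
Both spaces have dimension $N+1$, and the map $(M,h)\mapsto\ell_{A_M}+h$ preserves norms and commutes with positive scalars. Apply the identity to $\Phi(g/\|g\|,\zeta)\mathbf 1_{\|g\|\le1}$ and divide by the volume of the unit ball. ■

### 4.3 From the sphere to the questor set

**Lemma 10** *Every measurable $F\ge0$ satisfies $E\,F(G)\le10n\,E\,F(G^*)$.*

*Proof.–* By Subsection 2.3, $G^*$ is also given by the first formula in (1), but with $\rho$ having the density (5) for $j=m$. In the case of $G$, the density of $\rho$ is $m\rho^{m-1}/p^m$ on $[0,p]$, where $p:=m/N$. The latter density is at most $1/\beta$ times the former, where
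$$\beta:=\binom Nm p^m(1-p)^{N-m}\qquad(0^0:=1).$$
Now $\beta$ is the probability that a binomial variable with parameters $(N,p)$ equals its mean $m$, which is its most likely value. Its variance is at most $m<(n+1)^2$. By Chebyshev's Inequality, the $4n+3$ integers within $2n+1$ of $m$ carry probability at least $3/4$. Hence
$$\beta\ge\frac{3}{4(4n+3)}\ge\frac1{10n}.\qquad ■$$

## 5 The End of the Argument

**Lemma 11** *For $M$ as in Subsection 4.2 and $a>0$,*
$$P\bigl[\sigma(M)^2\le a\bigr]\le\tfrac12n^3N^2a^2,\qquad E\,\sigma(M)^{-2}\le nN .$$

*Proof.–* Let $\delta_i$ be the distance from the $i$-th row of $M$ to the span of the other rows. A unit vector $v$ with $\|vM\|=\sigma(M)$ satisfies $|v_i|\delta_i\le\sigma(M)$ for all $i$. Therefore
$$\sigma(M)^{-2}\le\sum_{i=1}^n\delta_i^{-2}.\tag{8}$$
Given $h$ and the other rows, the $i$-th row is uniform on a sphere of $\mathbb C^{n+1}$. Almost surely, the other rows span a subspace of codimension two. So $\delta_i^2$ is distributed as the squared norm of two coordinates of $(M,h)$. By (5), its density is $N(N-1)\rho(1-\rho)^{N-2}\le N^2\rho$.

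If $\sigma(M)^2\le a$, then (8) forces $\delta_i^2\le na$ for some $i$. Each of these $n$ events has probability at most $N^2(na)^2/2$, which proves the first inequality. The second follows from (8) and $E\,\delta_i^{-2}=N$. ■

**Proposition 12** *Let $f,g$ be independent and uniform on $\mathbb S$, and let $C$ be as in Proposition 9. For $t\in[0,1]$ and $a>0$,*
$$E\,\nu_a(f_t)\le8\,C\,n^3N^2a^2 .$$

*Proof.–* Proposition 9 and Lemma 11 give $E\,\nu_a(g)\le\frac12Cn^3N^2a^2$ for every $a>0$. The distribution of $f_t$ is invariant under all linear isometries of $\mathcal H_{(d)}$. Hence $f_t/\|f_t\|$ is uniform on $\mathbb S$ and independent of $\|f_t\|$. Since $\nu_a(\lambda g)=\nu_{a/\lambda^2}(g)$ for $\lambda>0$,
$$E\,\nu_a(f_t)\le\tfrac12Cn^3N^2a^2\;E\,\|f_t\|^{-4}.$$
By symmetry we may assume $t\ge1/2$. Given $f$, the point $f_t$ is uniform on a sphere centered at $tf$. The function $\|y\|^{-4}$ is superharmonic in real dimension $2N+2\ge6$, so the mean value inequality gives
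$$E\,\|f_t\|^{-4}\le t^{-4}\le16.\tag{9}$$
This proves the proposition. ■

### 5.1 Proof of Theorem 4

For $g\in\mathbb S$ and $\zeta\in Z(g)$, let $\Phi(g,\zeta)$ be the probability that $\mathrm{HD}_k$ with initial pair $(g,\zeta)$ fails on a random input. Unitary changes of coordinates commute with Newton's operator and preserve angles and the distribution of the input. Thus $\Phi$ is invariant.

Propositions 9, 7 and 12, in this order, give
$$C\;E\,\Phi(G^*,e_0)=E\sum_{\zeta\in Z(g)}\Phi(g,\zeta)\le\sum_{i=0}^{k-1}E\,\nu_{24L/k}(f_{i/k})\le k\cdot8\,C\,n^3N^2\Bigl(\frac{24L}{k}\Bigr)^2 .$$
Cancel $C$, recall that $L^2=d^3$, and apply Lemma 10:
$$E\,\Phi(G,e_0)\le10n\cdot\frac{4608\,n^3N^2d^3}{k}.$$
This is the first assertion. If $k\ge5\cdot10^4n^4N^2d^3\varepsilon^{-2}$, the right side is smaller than $\varepsilon^2$. Markov's Inequality then gives $P[\Phi(G,e_0)>\varepsilon]<\varepsilon$, which is the second assertion. The value of $k$ in Definition 3 lies in this range, which gives the third. ■

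### 5.2 Proof of Theorem 1

For $d=1$, use Gaussian elimination. Otherwise draw $G$ and run $\mathrm{HD}_k$ with $k=2\cdot10^5n^4N^3d^3$.

The points $M_0$ and $h_0$ are normalized Gaussian vectors, and $\xi^{1/m}$ is distributed as the maximum of $m$ uniform numbers. A matrix $\phi(M_0)$ is obtained by completing a unit kernel vector to an orthonormal basis. Each Newton step evaluates a system and its derivative and solves a linear system. The running time is therefore polynomial in $n,N,d$.

By Theorem 4, the total failure probability is smaller than $1/(4N)$. By Markov's Inequality, the inputs on which the failure probability exceeds $1/4$ form a set of probability smaller than $1/N$. ■

## 6 From Most Inputs to the Average

The later proofs discussed in Subsection 1.1 bound an average number of variable steps by $O(d^{3/2}nN)$. For comparison, we derive that bound from the lemmas above.

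Start at $(t,x)=(0,\zeta)$. While $t<1$, replace $(t,x)$ by $(t',N_{f_{t'}}(x))$, where
$$t':=\min\Bigl\{1,\;t+\frac{\sigma(f_t,x)^2}{100L}\Bigr\}.$$
As in [BC11, Remark 3.2], we count Newton steps and regard the singular value as exactly computable.

**Proposition 13** *Let $d\ge2$, and let $f$ be uniform on $\mathbb S$ and independent of $G^*$. With initial pair $(G^*,e_0)$, this procedure almost surely stops at an approximate zero of $f$. Its expected number of steps is at most $1+800\,d^{3/2}nN$.*

*Proof.–* Fix $f,g\in\mathbb S$ and $\zeta\in Z(g)$. We claim that the inequality $d_R(x,\zeta_t)\le\sigma_t/(4L)$ is preserved by each step. By (2), it implies $|\sigma(f_t,x)-\sigma_t|\le\sigma_t/4$, and so $t'-t\le\sigma_t^2/(64L)$. By Lemma 6, the path continues to time $t'$, with
$$\tfrac78\sigma_t^2\le\sigma_r^2\le\tfrac98\sigma_t^2\qquad(t\le r\le t').$$
For $s:=\sqrt{7/8}\,\sigma_t$ we get
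$$d_R(x,\zeta_{t'})\le\frac{\sigma_t}{4L}+\frac{s}{28L}\le\frac{3s}{8L}.$$
Lemma 5 proves the claim, and also shows that the output, if reached, is an approximate zero.

Every step with $t'<1$ has length at least $9\sigma_t^2/(1600L)$, so it contributes at least $1/(200L)$ to $\int\sigma_r^{-2}dr$. Let $K(f,g,\zeta)\in[1,\infty]$ be the number of steps. Since different paths do not meet,
$$\sum_{\zeta\in Z(g)}\bigl(K(f,g,\zeta)-1\bigr)\le200L\int_0^1\sum_{\eta\in Z(f_t)}\sigma(f_t,\eta)^{-2}\,dt .$$
Take expectations over independent uniform $f$ and $g$. By Proposition 9, the left side becomes $C\,E[K(f,G^*,e_0)-1]$. Scaling as in Proposition 12, the integrand on the right has expectation $C\,E\,\sigma(M)^{-2}\,E\,\|f_t\|^{-2}$. This is at most $4CnN$ by Lemma 11, (9) and Cauchy–Schwarz. Cancelling $C$ finishes the proof. ■
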